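# Shallow minors and the approximability of binary polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which hypergraphs, of arbitrary rank, have a Multilinear polytope that is well approximated by a small linear program. The error is measured as a fraction of the range of the objective, and an approximation is required for every subproblem obtained by fixing variables. We show that, up to polylogarithmic factors in the error and quasi-polynomial changes in the size, the only obstruction is quadratic: a large complete graph that occurs as a shallow minor of the hypergraph. This characterizes the families of hypergraphs whose subproblems have quasi-polynomial-size relaxations for every inverse polylogarithmic error. It also gives a deterministic quasi-polynomial-time approximation scheme, in the same error measure, for polynomials of unbounded degree with coefficients of arbitrary sign, whenever the hypergraph excludes a fixed complete minor. The proof combines a stability theorem for polynomials with few monomials and a separator theorem for hypergraphs of unbounded rank.

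*Key words:* binary polynomial optimization; Multilinear polytope; extended formulations; approximation schemes; hypergraph minors

## 1 Introduction

Let $G=(V,E)$ be a hypergraph, that is, a finite nonempty set $V$ of nodes together with a set $E$ of edges, each a subset of $V$ with at least two elements. This paper concerns the binary polynomial program

$$\max\Big\{\sum_{v\in V}c_vz_v+\sum_{e\in E}c_e\prod_{v\in e}z_v:\ z\in\{0,1\}^V\Big\}.\tag{BP}$$

We restrict neither the signs of the coefficients nor the rank of $G$, which is the largest size of an edge. Problem (BP) amounts to maximizing a linear function over the *Multilinear polytope* $\mathrm{MP}_G$, the convex hull of

$$\mathcal S_G=\Big\{z\in\{0,1\}^{V\cup E}:\ z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.$$

When $G$ is a graph, this is Padberg's Boolean quadric polytope [21]. Del Pia and Khajavirad [10] introduced the hypergraph representation in order to exploit sparsity. They showed that many facets of $\mathrm{MP}_G$ arise by removing nodes until a graph remains and then lifting a facet of its Boolean quadric polytope. Their work suggests a converse question. If all the quadratic problems contained in $G$ are simple, must $\mathrm{MP}_G$ have a small and strong relaxation?

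Subsequent research has concentrated on exact formulations. Polynomial-size extended formulations exist when the intersection graph [6] or the incidence graph [8] of $G$ has bounded treewidth, and when $G$ is $\beta$-acyclic [11]; see also [9]. For graphs, large treewidth forces large formulations [1], and there are related lower bounds for signed hypergraphs of bounded rank [12]. In particular, even planar grids have no small exact formulation.

Much larger classes become tractable once a small error is allowed. Baker's method [4] gives an approximation scheme for quadratic problems on planar graphs [5], and Romero, Wrochna and Živný [25] treat broad classes of problems of bounded arity. Two difficulties appear when the rank is unbounded. First, a single edge may contain all the nodes, so small separators need not exist. Second, monomials may cancel. The polynomial $z_1-z_1z_2+z_1z_2z_3-\cdots$ takes only the values zero and one, yet discarding a small fraction of its monomials can change its maximum by an arbitrarily large amount.

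In this paper, we answer the above question up to polylogarithmic factors. As is customary in nonconvex optimization [26], we say that a relaxation has error $\varepsilon$ if it overestimates the maximum of every objective by at most $\varepsilon$ times the difference between its maximum and its minimum. Denote by $\mathrm{hxc}_\varepsilon(G)$ the least number of inequalities that suffices to achieve error $\varepsilon$ on each subproblem obtained by fixing variables, auxiliary variables being allowed. Denote by $\omega_r(G)$ the order of a largest complete graph obtained from $G$ by removing nodes, deleting edges and contracting connected sets of radius at most $r$. Precise definitions are given in Section 2. Throughout the paper,

$$N=|V|+|E|,\qquad \ell=\max\{2,\lceil\log_2N\rceil\}.$$

Our main result, which combines Theorems 3 and 5, is that there are absolute constants $C,\gamma>0$ such that every hypergraph $G$ and every $0<\varepsilon\le1/20$ satisfy

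$$\omega_{1/(20\varepsilon)}(G)^{\gamma}-C\ \le\ \log_2\mathrm{hxc}_\varepsilon(G)\ \le\ C\,\omega_{C\ell^4/\varepsilon}(G)^4\,\frac{\ell^{15}}{\varepsilon^3}.\tag{1}$$

The rank appears on neither side. The lower bound is unconditional, and it would be false without the passage to subproblems. The upper bound is constructive. It yields a quasi-polynomial-time approximation scheme for Problem (BP) on hypergraphs that exclude a fixed complete minor. These include hypergraphs whose edges are cut out by disks in the plane or by balls in a planar network, for which we know of no earlier scheme that allows arbitrary coefficients.

The closest algorithmic results concern packing and covering problems with nonnegative linear objectives. Quasi-polynomial schemes based on recursive separators are known for independent sets of polygons [2], for geometric set cover [19], and for packing and covering in planar graphs [22]. Bonnet and Chang [7] recently obtained one for weighted independent sets in graphs with strongly edge-sublinear separators, which include graphs that exclude an induced minor. We follow the same recursive outline. Like [7], we also use the technique of Korhonen and Lokshtanov [16] for building an induced minor from random paths. In those problems, the cost of a separator is read off from the weights. For Problem (BP) no such weights are given, and we replace them by a stability theorem that holds for every polynomial with few monomials.

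Section 2 contains definitions and elementary facts. The stability theorem is proved in Section 3 and the separator theorem in Section 4. We construct the relaxations in Section 5. In Section 6 we prove the lower bound and derive the characterization. Section 7 lists open questions.

## 2 Basic properties of relaxations and hypergraph minors

In this section, we define the two quantities compared in (1) and record some tools for later use. A *term* of $G$ is an edge or a singleton $\{v\}$ with $v\in V$. The $N$ terms index the coordinates of $\mathrm{MP}_G$. It is convenient to describe a feasible point by its set of zeros. For $Z\subseteq V$, let $\chi^Z\in\mathcal S_G$ be the point with $\chi^Z_p=1$ exactly when the term $p$ is disjoint from $Z$.

For a polytope $P$ and a vector $c$, let

$$\Delta_P(c)=\max_{z\in P}cz-\min_{z\in P}cz.$$

We write $\Delta(c)$ when $P=\mathrm{MP}_G$. A polytope $Q\supseteq P$ is an *$\varepsilon$-relaxation* of $P$ if

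$$\max_{z\in Q}cz\le\max_{z\in P}cz+\varepsilon\Delta_P(c)\qquad\text{for all }c.$$

The *size* of an extended formulation is its number of inequalities. We denote by $\mathrm{xc}_\varepsilon(P)$ the least size of an extended formulation of an $\varepsilon$-relaxation of $P$. Every $\varepsilon$-relaxation lies in the affine hull of $P$, so this number is invariant under affine isomorphisms.

Given disjoint sets $V_0,V_1\subseteq V$, consider the face of $\mathrm{MP}_G$ on which $z_v=0$ for $v\in V_0$ and $z_v=1$ for $v\in V_1$. Unless it is a single point, this face is affinely isomorphic to $\mathrm{MP}_{G'}$, where $G'$ has node set $V'=V\setminus(V_0\cup V_1)$ and edge set

$$\{e\cap V':\ e\in E,\ e\cap V_0=\emptyset,\ |e\cap V'|\ge2\}.$$

We call $G'$ a *subproblem* of $G$. The case $V_0=\emptyset$ is the node removal of [10]. We define $\mathrm{hxc}_\varepsilon(G)$ as the maximum of $\mathrm{xc}_\varepsilon(\mathrm{MP}_{G'})$ over all subproblems $G'$, including $G$ itself.

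The *traces* on a set $B\subseteq V$ are the sets $e\cap B$ with $e\in E$. Let $r\ge0$. A *depth-$r$ model of $K_h$* in $G$ consists of pairwise disjoint sets $B_1,\dots,B_h\subseteq V$ and nodes $o_i\in B_i$ such that the traces on $B=B_1\cup\dots\cup B_h$ satisfy the following conditions.

- **(M1)** For every $v\in B_i$ there is a sequence $o_i=v_0,v_1,\dots,v_m=v$ with $m\le r$, in which any two consecutive nodes lie in a common trace contained in $B_i$.
- **(M2)** For all $i<j$, some trace consists of exactly two nodes, one in $B_i$ and one in $B_j$.

We denote by $\omega_r(G)$ the largest $h$ for which such a model exists. For graphs, this is the usual notion of a shallow clique minor [23]. We call $G$ *$K_h$-minor-free* if $\omega_r(G)<h$ for all $r$. Every trace of a subproblem $G'$ is a trace of $G$, and hence

$$\omega_r(G')\le\omega_r(G).\tag{2}$$

We will approximate $\mathrm{MP}_G$ from the inside. The next proposition converts such an approximation into a relaxation of twice the size.

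**Proposition 1.** *Let $0<\varepsilon\le1$, and let $P'\subseteq P$ be polytopes with $\max_{P'}cz\ge\max_Pcz-\frac\varepsilon3\Delta_P(c)$ for all $c$. Then $Q=\{(1+\varepsilon)z-\varepsilon z':z,z'\in P'\}$ is an $\varepsilon$-relaxation of $P$.*

*Proof.* We have $\max_Qcz=\max_{P'}cz+\varepsilon\Delta_{P'}(c)$, which is at most $\max_Pcz+\varepsilon\Delta_P(c)$. The assumption for $c$ and $-c$ gives $\Delta_{P'}(c)\ge(1-2\varepsilon/3)\Delta_P(c)\ge\Delta_P(c)/3$. Thus $\max_Qcz\ge\max_Pcz$ for all $c$, and so $Q\supseteq P$. □

We use the minimax theorem in the following form. Let $M$ be a finite matrix. Suppose that for every probability vector $y$ on the columns, some row $i$ satisfies $\sum_jM_{ij}y_j\le\theta$. Then there is a random row $i$ with $\mathbb E\,M_{ij}\le\theta$ for every column $j$. We also need a standard sampling fact.

**Lemma 1.** *Let $m\ge1$ and $0<\theta\le1$. In a finite probability space, consider at most $2^m$ events, each of probability greater than $\theta$. For every integer $k\ge m/\theta$, some set of at most $k$ points, all of positive probability, meets each of these events.*

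*Proof.* The probability that $k$ independent samples miss one of the events is at most $2^m(1-\theta)^k\le2^me^{-m}<1$. □

## 3 Stability of sparse polynomials

In this section, we bound the effect of changing a random set of variables from zero to one. Each variable is changed with small probability, but the changes may be correlated in any way. No assumption is made on $G$.

For Boolean-valued functions, the analogous quantity is the fractional monotone block sensitivity, which Knop, Lovett, McGuire and Yuan [15] bound by $O(\ell^4)$. We need a bound for real-valued functions in terms of their range. The use of Markov's inequality below is due to Nisan and Szegedy [20]. Anshu, Ben-David and Kundu [3] handle overlapping blocks for polynomials of low degree, whereas here the degree is unbounded.

**Lemma 2.** *Let $g$ be a multilinear polynomial in $m$ variables, of degree at most $d$, whose values on $\{0,1\}^m$ lie in an interval of length $R$. Then $\sum_{i=1}^m|g(\mathbf e_i)-g(0)|\le2d^2R$, where $\mathbf e_i$ is the $i$th unit vector.*

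*Proof.* For $J\subseteq\{1,\dots,m\}$, let $q(\theta)=g(\theta\sum_{i\in J}\mathbf e_i)$. For $\theta\in[0,1]$, this is an average of values of $g$ at binary points, so it lies in the given interval. Markov's inequality for polynomials states that $|q'|\le d^2R$ on $[0,1]$ for every such $q$ of degree at most $d$. By multilinearity, $q'(0)=\sum_{i\in J}(g(\mathbf e_i)-g(0))$. Apply this to the set of indices with $g(\mathbf e_i)\ge g(0)$ and to its complement. □

**Theorem 1** (Stability Theorem)**.** *Let $G$ be a hypergraph, let $Z\subseteq V$, and let $D$ be a random subset of $Z$ with $\Pr[v\in D]\le\delta$ for every $v\in Z$. Then every objective $c$ satisfies*

$$\mathbb E\,\big|c\chi^{Z\setminus D}-c\chi^Z\big|\le48\,\delta\,\ell^2\,\Delta(c).$$

*Proof.* We may assume that $0<\delta\le1/4$. Let $m=\lfloor1/(4\delta)\rfloor$, so that $m\ge1/(8\delta)$, and let $D_1,\dots,D_m$ be independent copies of $D$. For $s\in\{0,1\}^m$, define

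$$D(s)=\bigcup_{i:\,s_i=1}D_i,\qquad g(s)=c\chi^{Z\setminus D(s)}=\sum_pc_p\,g_p(s),$$

where $g_p(s)$ is one if $p\cap Z\subseteq D(s)$ and zero otherwise. We show that the random function $g$ typically has degree $O(\ell)$.

Fix an order on $V$ and a term $p$. Once $D_1,\dots,D_m$ are given, the following decision tree computes $g_p$ by querying entries of $s$. Let $v$ be the first node of $p\cap Z$ that lies in no set $D_i$ for which $s_i$ has been found to equal one.

- If there is no such node, output one.
- If $v$ exists but lies in no set $D_i$ with $s_i$ unqueried, output zero.
- Otherwise, query $s_i$ for the least unqueried $i$ with $v\in D_i$, and repeat.

Suppose that this tree makes at least $k$ queries on some input. Let $i_1,\dots,i_k$ be the first $k$ indices queried, which are distinct, and let $a_1,\dots,a_k$ be the answers. Then the following holds for each $j\le k$:

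$$\text{the set }(p\cap Z)\setminus\bigcup\{D_{i_b}:b<j,\ a_b=1\}\text{ is nonempty, and its first node lies in }D_{i_j}.\tag{3}$$

Now fix the indices and the answers in advance. The set in (3) depends only on $D_{i_1},\dots,D_{i_{j-1}}$, which are independent of $D_{i_j}$. Hence (3) holds for all $j\le k$ with probability at most $\delta^k$. There are at most $(2m)^k$ choices of indices and answers. The tree therefore has depth at least $k$ with probability at most $(2m\delta)^k\le2^{-k}$.

Let $d$ be the largest depth among the $N\le2^\ell$ trees. Then $\Pr[d\ge\ell+j]\le2^{-j}$ for $j\ge1$, and so

$$\mathbb E\,d^2\le\ell^2+\sum_{j\ge1}(2\ell+2j-1)2^{-j}=\ell^2+2\ell+3\le3\ell^2.$$

A function computed by a decision tree of depth $d$ is a sum of products of at most $d$ factors $s_i$ or $1-s_i$. Thus $g$ has degree at most $d$. Its values lie in an interval of length $\Delta(c)$, and Lemma 2 gives

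$$m\,\mathbb E\,\big|c\chi^{Z\setminus D}-c\chi^Z\big|=\mathbb E\sum_{i=1}^m|g(\mathbf e_i)-g(0)|\le6\ell^2\Delta(c).$$

Since $m\ge1/(8\delta)$, the theorem follows. □

The factor $\ell^2$ is nearly best possible.

**Example 1.** Let $d\ge2$, and let $G$ have $d^2$ nodes and all edges of size at most $d$. Then $\ell=O(d\log d)$. Let $c$ represent $T_d(1-2\sum_vz_v/d^2)$ up to a constant, where $T_d$ is the Chebyshev polynomial, so that $\Delta(c)\le2$. Take $Z=V$, and let $D$ consist of one uniformly random node, so that $\delta=1/d^2$. The objective changes by $1-\cos(2d\arcsin(1/d))>1$. Hence the factor $48\ell^2$ cannot be replaced by anything smaller than $d^2/2=\Omega((\ell/\log\ell)^2)$. ◇

## 4 Separators via node removal

In this section, we show that a hypergraph without large shallow clique minors has many disjoint balanced separators, once the nodes of a few terms have been removed.

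The *incidence graph* $I$ of $G$ is the bipartite graph on $V\cup E$ in which $v$ and $e$ are adjacent if $v\in e$. Two sets of vertices of $I$ *touch* if they intersect, or if a vertex of one is adjacent to a vertex of the other. We begin by extracting a model from a structure in which nearby parts may overlap. The argument adapts the almost-embeddings of [16] and keeps track of the depth.

**Lemma 3.** *Let $h\ge2$ and $\rho\ge1$. Let $H$ be obtained from the complete graph on $\{1,\dots,h\}$ by replacing each edge with a path of length 11. Suppose that each vertex $x$ of $H$ is assigned a set $W_x$ of vertices of $I$ and a node $o_x\in W_x\cap V$ such that:*

*(i) every vertex of $W_x$ is within distance $2\rho$ of $o_x$ in $I[W_x]$;*

*(ii) $W_x\cap W_y\ne\emptyset$ if $x$ and $y$ are adjacent;*

*(iii) $W_x$ and $W_y$ do not touch if $x$ and $y$ are at distance at least three.*

*Then $\omega_{19\rho}(G)\ge h$.*

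*Proof.* For $i\le h$, let $C_i$ be the union of $W_i$ and the sets $W_x$ with $x$ adjacent to $i$. By (i) and (ii), every vertex of $C_i$ is within distance $6\rho$ of $o_i$ in $I[C_i]$. For $i<j$, let $i=x_0,x_1,\dots,x_{11}=j$ be the corresponding path of $H$, and put $M_{ij}=W_{x_2}\cup\dots\cup W_{x_9}$. By (iii), no two of the sets $C_i$ and $M_{ij}$ touch, except that $M_{ij}$ touches $C_i$ and $C_j$.

Fix $i<j$, and let $q_0,\dots,q_m$ be a shortest path from $C_i$ to $C_j$ in $I[C_i\cup M_{ij}\cup C_j]$. Each of the eight sets forming $M_{ij}$ can be crossed in at most $4\rho$ steps, so $m\le32\rho$. By (iii), consecutive vertices of the path lie in sets $W_x,W_y$ with $x,y$ at distance at most two. The closed neighborhoods of $i$ and $j$ are at distance nine in $H$, so $m\ge5$.

Since $I$ is bipartite, $q_b\in E$ for some $b\in\{2,3\}$. The interior vertices of the path lie in $M_{ij}\setminus(C_i\cup C_j)$. By minimality, the path is induced, only $q_1$ among its interior vertices has a neighbor in $C_i$, and only $q_{m-1}$ has a neighbor in $C_j$. Add $q_1,\dots,q_{b-1}$ to $C_i$, add $q_{b+1},\dots,q_{m-1}$ to $C_j$, and set $e_{ij}=q_b$.

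Do this for all pairs, always choosing the paths with respect to the original sets, and call the enlarged sets $C_i'$. Since $2\le b\le m-2$, no two of the enlarged sets touch. For the same reason, the only neighbors of $e_{ij}$ in their union are $q_{b-1}\in C_i'$ and $q_{b+1}\in C_j'$. Hence the sets $B_i=C_i'\cap V$ satisfy (M2), and the trace of each edge in $C_i'$ is contained in $B_i$. Every node of $B_i$ is within distance $38\rho$ of $o_i$ in $I[C_i']$, and a path of this length uses at most $19\rho$ elements of $E$. This proves (M1). □

A *state* is a pair $(U,F)$, where $U\subseteq V$ is nonempty and $F$ is a set of terms that contains $\{v\}$ for all $v\in U$. We denote by $\Gamma(U,F)$ the graph on $U$ in which two nodes are adjacent if they lie in a common term of $F$.

**Lemma 4.** *Let $\rho\ge1$ and $h>\omega_{19\rho}(G)$ be integers, and let $k=1500h^4\rho^2\ell$. For every state $(U,F)$, there is a set $Y\subseteq U$, equal to the intersection of $U$ with a union of at most $k$ terms of $F$, such that every ball of radius $\rho$ in $\Gamma(U,F)-Y$ has at most $\frac23|U|$ nodes.*

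*Proof.* Suppose that no such set exists. Put $\Gamma=\Gamma(U,F)$ and $\theta=1/(750\rho h^4)$, so that $k=2\rho\ell/\theta$. A *fan* $T$ consists of a node $o\in U$, a set $A\subseteq U$ with $|A|>\frac23|U|$, and, for each $a\in A$, a path $T[a]$ of length at most $\rho$ from $o$ to $a$ in $\Gamma$. For $p\in F$, let

$$\mu(T,p)=\frac{|\{a\in A:\ T[a]\text{ meets }p\}|}{|U|}.$$

We first find a random fan with

$$\mathbb E\,\mu(T,p)\le\theta\qquad\forall p\in F.\tag{4}$$

Let $y$ be a probability vector on $F$. Call a path of length at most $\rho$ *heavy* if the terms that meet it have total probability greater than $\theta$. Paths of length at most $\rho$ have at most $|U|^{\rho+1}\le2^{2\rho\ell}$ distinct node sets. By Lemma 1, there are at most $k$ terms whose union meets every heavy path. Let $Y$ be the part of this union in $U$. By assumption, $\Gamma-Y$ has a ball of radius $\rho$ with more than $\frac23|U|$ nodes. Shortest paths from its center in $\Gamma-Y$ form a fan $T$ with no heavy path, and so $\sum_py_p\mu(T,p)\le\theta$. The minimax theorem now yields (4).

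Let $H$ be as in Lemma 3. For each vertex $x$ of $H$, take an independent copy $T_x$ of the random fan, with node $o_x$ and set $A_x$. Given the fans, choose independently for each edge $xy$ of $H$ a uniformly random node $a_{xy}=a_{yx}$ of $A_x\cap A_y$. This intersection has more than $|U|/3$ nodes. Hence, by (4),

$$\Pr\big[T_x[a_{xy}]\text{ meets }p\big]\le3\theta\qquad\forall p\in F.\tag{5}$$

For each pair of adjacent nodes $u,v$ of $\Gamma$, fix an edge $e_{uv}\in F$ containing both. Let $W_x$ consist of the nodes of the paths $T_x[a_{xy}]$, over all neighbors $y$ of $x$, together with the edges $e_{uv}$ for consecutive nodes $u,v$ of these paths. Conditions (i) and (ii) of Lemma 3 hold by construction.

To obtain (iii), let $F_x$ consist of $\{o_x\}$ and the edges in $W_x$. Then $|F_x|\le2\rho\deg(x)$. Every node of $W_x$ lies in a term of $F_x$, and every edge in $W_x$ contains a node of $W_x$. Consequently, if $W_x$ and $W_{x'}$ touch, then a term of $F_x$ contains a node of $W_{x'}$, or the same holds with $x$ and $x'$ exchanged.

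Let $x$ and $x'$ be at distance at least three. Their closed neighborhoods are disjoint, so $F_x$ is independent of the paths that form $W_{x'}$. By (5), a term of $F_x$ contains a node of $W_{x'}$ with probability at most $6\rho\theta\deg(x)\deg(x')$. The degrees in $H$ sum to $11h(h-1)$. Summing over ordered pairs, we find that (iii) fails with probability at most $726\rho\theta h^4<1$. Lemma 3 then gives $\omega_{19\rho}(G)\ge h$, a contradiction. □

A standard ball-growing argument turns small balls into separators.

**Theorem 2** (Separator Theorem)**.** *Let $t\ge1$ be an integer, let $\rho=15t\ell$, and let $h$ and $k$ be as in Lemma 4. For every state $(U,F)$, there are a set $Y\subseteq U$ covered by at most $k$ terms of $F$, and partitions $U\setminus Y=A_j\cup X_j\cup A_j'$ for $j=1,\dots,t$, such that:*

*(i) the sets $X_1,\dots,X_t$ are pairwise disjoint;*

*(ii) no term of $F$ meets both $A_j$ and $A_j'$;*

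*(iii) $|A_j|,|A_j'|\le\frac9{10}|U|$.*

*Proof.* Take $Y$ from Lemma 4, and let $m=|U|$. If $|U\setminus Y|\le\frac9{10}m$, let $A_j=U\setminus Y$ and $X_j=A_j'=\emptyset$. Assume otherwise. All distances below are measured in $\Gamma(U,F)-Y$.

Start with $R=U\setminus Y$. While $R$ is nonempty, pick $v\in R$, and let $R_i$ be the set of nodes of $R$ within distance $it$ of $v$. Take the least $i\ge0$ with $|R_{i+1}|\le1.05|R_i|$. Declare $R_i$ a *core*, and delete $R_{i+1}$ from $R$.

Since $1.05^{15}>2$ and $m\le2^\ell$, we always have $i\le15\ell$. Thus every core lies in a ball of radius $\rho$ and has at most $2m/3$ nodes. Distinct cores are at distance greater than $t$. Together, they contain at least $0.9m/1.05=6m/7$ nodes.

Some union $A$ of cores satisfies $m/10\le|A|\le2m/3$. Indeed, take one core with at least $m/10$ nodes if there is one, and otherwise add cores until this size is reached. The union $A'$ of the other cores has at least $4m/21>m/10$ nodes. Let $A_j$, $X_j$ and $A_j'$ be the sets of nodes whose distance from $A$ is, respectively, less than, equal to, and greater than $j$. Then (i) and (ii) hold, and (iii) follows from $A\subseteq A_j$ and $A'\subseteq A_j'$. □

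## 5 Relaxations via recursive splitting

In this section, we combine Theorems 1 and 2 to prove the upper bound in (1). Fix $0<\varepsilon\le1$, and let

$$t=\lceil2016\,\ell^3/\varepsilon\rceil,\quad\rho=15t\ell,\quad h=\omega_{19\rho}(G)+1,\quad k=1500h^4\rho^2\ell,\quad\sigma=kt\ell.$$

A *split* of a state $(U,F)$ is a partition $(S,X,U_1,U_2)$ of $U$ into possibly empty sets such that $|U_1|,|U_2|\le\frac9{10}|U|$ and no term of $F$ disjoint from $S$ meets both $U_1$ and $U_2$. It represents fixing the nodes of $S$ to zero and the nodes of $X$ to one, after which the problem falls into two independent parts. Let $F_i$ be the set of terms of $F$ that meet $U_i$ and are disjoint from $S$. The *children* of the split are the states $(U_i,F_i)$ with $U_i\ne\emptyset$.

For a state $(U,F)$, we list splits as follows. Consider each $S\subseteq U$ with $|S|\le\sigma$. If $S=U$, list $(U,\emptyset,\emptyset,\emptyset)$. Otherwise, apply Theorem 2 to the state $(U\setminus S,\{p\in F:p\cap S=\emptyset\})$ and list the $t$ splits

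$$(S,\ Y\cup X_j,\ A_j,\ A_j'),\qquad j=1,\dots,t.\tag{6}$$

We start from the root state, which consists of $V$ and all terms, and continue with the children of all listed splits. This produces a tree, in which repeated states are kept distinct. Since $0.9^7<1/2$, the tree has at most $7\ell$ levels of states.

For a state in the tree, let $\mathcal Z(U,F)$ be the family of all sets $S\cup Z_1\cup Z_2$, where $(S,X,U_1,U_2)$ is a listed split and $Z_i\in\mathcal Z(U_i,F_i)$. Here $Z_i=\emptyset$ if $U_i=\emptyset$. Let $\mathcal Z$ be the family at the root, and let

$$P'=\operatorname{conv}\{\chi^Z:Z\in\mathcal Z\}\subseteq\mathrm{MP}_G.$$

The construction does not depend on the objective. The following is an instance of the polyhedral description of dynamic programs in [18].

**Lemma 5.** *The polytope $P'$ has an extended formulation with one inequality for each split in the tree.*

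*Proof.* Introduce a variable $\lambda_s\ge0$ for each split $s$. Require the variables of the splits of the root to sum to one. For every other state, require the variables of its splits to sum to the variable of its parent split. Let $z_p$ be the sum of $\lambda_s$ over all splits $s=(S,X,U_1,U_2)$ of states $(U,F)$ with $p\in F$ and $p\cap U\subseteq X$.

For a state, let $P(U,F)$ be the convex hull of the restrictions to $F$ of the points $\chi^Z$ with $Z\in\mathcal Z(U,F)$. We claim that the system on the subtree of this state, with right-hand side $\alpha\ge0$ in place of one, projects onto $\alpha P(U,F)$.

Consider a split $s$, a set $Z=S\cup Z_1\cup Z_2$ arising from it, and a term $p\in F$. Exactly one of the following holds: $p$ meets $S$, and $\chi^Z_p=0$; or $p\cap U\subseteq X$, and $\chi^Z_p=1$; or $p$ lies in exactly one set $F_i$, and $\chi^Z_p=\chi^{Z_i}_p$. Hence the convex hull $P_s$ of the points arising from $s$ is the product of the polytopes of its children and a constant vector. By induction, $s$ and its descendants contribute an arbitrary point of $\lambda_sP_s$ to $z$. Summing over the splits of the state gives $\alpha\operatorname{conv}\bigcup_sP_s=\alpha P(U,F)$. □

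Next, we show that every set of zeros is close to a random member of $\mathcal Z$, in the sense required by Theorem 1.

**Lemma 6.** *For every $Z\subseteq V$, there is a random set $Z'\in\mathcal Z$ with $Z'\subseteq Z$ and $\Pr[v\notin Z']\le14\ell/t$ for all $v\in Z$.*

*Proof.* Let $w\ge0$ be a weight vector on $V$ that vanishes outside $Z$. By the minimax theorem, it suffices to find $Z'\in\mathcal Z$ with $Z'\subseteq Z$ and $w(Z\setminus Z')\le(14\ell/t)\,w(Z)$.

We descend from the root and choose one split at each state $(U,F)$ that we reach. If $w(U)=0$, we choose any split with $S=\emptyset$. Otherwise, we apply Lemma 1 to the probability vector $w/w(U)$ on $U$, with $m=\ell$ and $\theta=1/(kt)$. It gives a set $S\subseteq Z\cap U$ with $|S|\le\sigma$ such that

$$w(p\cap U)\le\frac{w(U)}{kt}\qquad\text{for all }p\in F\text{ disjoint from }S.$$

If $S=U$, we choose the split $(U,\emptyset,\emptyset,\emptyset)$. Otherwise, consider the splits (6) for this $S$. The set $Y$ is covered by at most $k$ terms disjoint from $S$, so $w(Y)\le w(U)/t$. The sets $X_j$ are disjoint, so one of them has weight at most $w(U)/t$, and we choose the corresponding split. In all cases, the chosen split has $S\subseteq Z$ and $w(X)\le2w(U)/t$.

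Let $Z'$ be the union of the chosen sets $S$. Then $Z'\in\mathcal Z$ and $Z'\subseteq Z$, and each node of $Z\setminus Z'$ lies in a chosen set $X$. The states reached on one level have disjoint node sets. Each of the at most $7\ell$ levels therefore contributes at most $2w(Z)/t$ to $w(Z\setminus Z')$. □

We can now prove the upper bound.

**Theorem 3** (Approximation Theorem)**.** *There is an absolute constant $C$ with the following property. Let $G$ be a hypergraph, let $0<\varepsilon\le1$, and put*

$$r=10^6\ell^4/\varepsilon,\qquad\Lambda=2^{\,C\,\omega_r(G)^4\,\ell^{15}/\varepsilon^3}.$$

*Then $\mathrm{hxc}_\varepsilon(G)\le\Lambda$. Moreover, given $G$ and a rational $\varepsilon$, a deterministic algorithm constructs an extended formulation of size at most $\Lambda$ for an $\varepsilon$-relaxation of $\mathrm{MP}_G$. Given also a rational objective $c$, it finds $z\in\mathcal S_G$ with $cz\ge\max_{\mathrm{MP}_G}cz-\varepsilon\Delta(c)$. Its running time is polynomial in $\Lambda$ and the length of the input.*

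*Proof.* Let $\chi^Z$ maximize $c$ over $\mathrm{MP}_G$, and let $Z'$ be given by Lemma 6. Theorem 1, applied to $D=Z\setminus Z'$, gives

$$\max_{z\in P'}cz\ \ge\ \mathbb E\,c\chi^{Z'}\ \ge\ c\chi^Z-\frac{672\,\ell^3}{t}\Delta(c)\ \ge\ c\chi^Z-\frac\varepsilon3\Delta(c).\tag{7}$$

By Proposition 1 and Lemma 5, $\mathrm{MP}_G$ has an $\varepsilon$-relaxation whose size is twice the number of splits in the tree.

Each state has at most $M=t(|V|+1)^\sigma$ splits, so the tree has at most $(2M)^{7\ell}$ splits. The logarithm of this number is

$$O(\sigma\ell^2)=O(h^4t^3\ell^6)=O(h^4\ell^{15}/\varepsilon^3).$$

Since $19\rho=285t\ell\le r$, we have $h\le2\omega_r(G)$. This proves the size bound for $G$. By (2), the same bound holds for every subproblem.

For the algorithm, we find each set $Y$ of Lemma 4 by testing the at most $(N+1)^k$ choices of terms. The rest of the proof of Theorem 2 takes polynomial time. The value of $h$ need not be known. We try $h=2,3,\dots$ until all the sets $Y$ are found, which happens no later than $h=\omega_{19\rho}(G)+1$. Lemmas 5 and 6 apply to any completed tree. Finally, the product structure in the proof of Lemma 5 allows us to maximize $c\chi^Z$ over $\mathcal Z$ in one pass from the leaves to the root. By (7), a maximizer has the required value. □

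### 5.1 Consequences for hypergraphs with an excluded minor

When the numbers $\omega_r(G)$ are bounded, Theorem 3 gives an approximation scheme.

**Corollary 1.** *Fix $h$, and let $0<\varepsilon\le1$ be rational. On $K_h$-minor-free hypergraphs, Problem (BP) can be solved deterministically within an additive error $\varepsilon\Delta(c)$ in time $2^{O(\ell^{15}/\varepsilon^3)}$ times a polynomial in the length of the input. If the objective is nonnegative on $\{0,1\}^V$, the solution has at least $1-\varepsilon$ times the optimal value.*

Given a model of $K_h$, group each set $B_i$ with the edges used for it in (M1), and keep one edge for each pair in (M2). This exhibits the 1-subdivision of $K_h$, and hence every graph on $h$ vertices, as an induced minor of the incidence graph. Corollary 1 therefore covers all hypergraphs whose incidence graph excludes a fixed induced minor. Another sufficient condition is often easier to check.

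**Proposition 2.** *Suppose that for every $B\subseteq V$ there is a graph on $B$, with no $K_h$ minor, in which every nonempty trace induces a connected subgraph. Then $G$ is $K_h$-minor-free.*

*Proof.* Suppose that $G$ has a model of $K_h$, and take the graph on $B=\bigcup_iB_i$. By (M1), each $B_i$ is connected in this graph. By (M2), any two of these sets are adjacent. They form a $K_h$ minor, a contradiction. □

If $V$ is a set of points in the plane and the edges are cut out by disks, then such graphs exist and can be taken planar; see [24], which treats more general regions. Thus Corollary 1 applies with $h=5$. A classical source of polynomials of high degree gives a further application.

**Example 2.** Consider a connected network with positive edge lengths and no $K_h$ minor, and let $V$ be a set of its vertices, called sites. Suppose that every edge of $G$ is the set of sites within some distance of some vertex of the network.

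Given a nonempty $B\subseteq V$, assign each vertex to its nearest site in $B$, breaking ties by a fixed order. The resulting cells are connected, and contracting them gives a graph on $B$ with no $K_h$ minor. Let $u\in B$ be within distance $\tau$ of a vertex $a$. By the triangle inequality, every vertex on a shortest path from $a$ to $u$ is assigned to a site within distance $\tau$ of $a$. Hence every nonempty trace is connected, and $G$ is $K_h$-minor-free.

Now let $z_v=1$ mean that site $v$ is closed, as in Hammer's formulation of plant location [13]. Suppose that each client $a$ is a vertex with distinct distances to the sites, and yields an arbitrary payoff $q_{av}$ when $v$ is its nearest open site. The total payoff is

$$\sum_a\sum_{v\in V}q_{av}(1-z_v)\prod_{u\text{ closer to }a\text{ than }v}z_u.$$

All nonconstant monomials of this polynomial correspond to balls. Corollary 1 applies, with no assumption on the signs or the monotonicity of the payoffs. ◇

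## 6 Lower bounds via lifting of quadratic objectives

In this section, we show that a large shallow clique minor rules out small relaxations. We use the following theorem of Kothari, Meka and Raghavendra, stated for the ratio $3/2$. Their linearizations are arbitrary, so their bound applies to extended formulations.

**Theorem 4** (Corollary 1.3 in [17])**.** *There are constants $\gamma>0$ and $h_0$ such that the following holds for $h\ge h_0$. Suppose we are given a point $z^x$ for each $x\in\{0,1\}^h$, and a linear function $\varphi_H$ for each multigraph $H$ on $\{1,\dots,h\}$, such that $\varphi_H(z^x)$ is the size of the cut of $H$ defined by $x$. Let $Q$ be a polytope that contains all the points $z^x$, and on which each $\varphi_H$ is at most $3/2$ times the size of a maximum cut of $H$. Then every extended formulation of $Q$ has size at least $2^{h^\gamma}$.*

To lift a cut function to $G$, we penalize disagreement within each set $B_i$. The depth of the model controls how much the penalties enlarge the range.

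**Theorem 5.** *Let $G$ have a depth-$r$ model of $K_h$ with $h\ge h_0$, and let $0<\varepsilon\le1/(16r+4)$. Let $G'$ be the subproblem obtained by fixing all nodes outside the model to one. Then*

$$\mathrm{hxc}_\varepsilon(G)\ge\mathrm{xc}_\varepsilon(\mathrm{MP}_{G'})\ge2^{h^\gamma}.$$

*Proof.* Let $P$ be the face of $\mathrm{MP}_G$ on which $z_v=1$ for all $v\notin B$. For $x\in\{0,1\}^h$, let $z^x$ be the vertex of $P$ with $z^x_v=x_i$ for all $v\in B_i$.

For $v\in B_i$, take a sequence $v_0,\dots,v_m$ as in (M1). For $b=1,\dots,m$, let $e_b$ be an edge whose trace contains $v_{b-1}$ and $v_b$ and is contained in $B_i$. Define

$$\pi_v(z)=\sum_{b=1}^m\big(z_{v_{b-1}}+z_{v_b}-2z_{e_b}\big).$$

On $\mathcal S_G$, each summand lies between $|z_{v_{b-1}}-z_{v_b}|$ and two. Hence

$$|z_v-z_{o_i}|\le\pi_v(z)\le2r\qquad\forall z\in\mathcal S_G.\tag{8}$$

Moreover, $\pi_v(z^x)=0$ for all $x$.

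For $i<j$, take an edge $e$ with trace $\{u,v\}$, where $u\in B_i$ and $v\in B_j$, and define

$$\varphi_{ij}(z)=z_u+z_v-2z_e-\pi_u(z)-\pi_v(z).$$

At a vertex of $P$ we have $z_u+z_v-2z_e=|z_u-z_v|$. By (8) and the triangle inequality, every vertex of $P$ satisfies

$$-4r\le\varphi_{ij}(z)\le|z_{o_i}-z_{o_j}|,\tag{9}$$

and the second inequality is tight at each $z^x$.

Let $H$ be a multigraph on $\{1,\dots,h\}$ with $a$ edges and maximum cut $\kappa$, and let $\varphi_H$ be the sum of $\varphi_{ij}$ over its edges. Then $\varphi_H(z^x)$ is the size of the cut defined by $x$. By (9), the maximum of $\varphi_H$ on $P$ is $\kappa$, and its range on $P$ is at most $(4r+1)a$. Since $\kappa\ge a/2$, the maximum of $\varphi_H$ on any $\varepsilon$-relaxation of $P$ is at most

$$\kappa+\varepsilon(4r+1)a\le\kappa+a/4\le\tfrac32\kappa.$$

Theorem 4 now applies, and $P$ is affinely isomorphic to $\mathrm{MP}_{G'}$. □

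For $\varepsilon\le1/20$ we may take $r=1/(20\varepsilon)$. Together with Theorem 3, this proves (1). The next example shows that the lower bound in (1) fails if $\mathrm{hxc}_\varepsilon(G)$ is replaced by $\mathrm{xc}_\varepsilon(\mathrm{MP}_G)$.

**Example 3.** Obtain $G$ from $K_h$ by adding $M$ private nodes to each edge. Then $\omega_0(G)\ge h$. The polytope

$$Q=\{z:\ 0\le z_e\le z_v\le1\ \ \forall e\in E,\ v\in e\}$$

is integral, contains $\mathrm{MP}_G$, and has $O(h^2M)$ inequalities. Take a vertex of $Q$. For each edge with $z_e=0$, set a uniformly random private node of $e$ to zero. The resulting point lies in $\mathcal S_G$. The expected loss in the objective is at most $\frac1M\sum_v|c_v|$, where the sum runs over the private nodes. This sum is the range of the objective when all the original nodes are zero, so it is at most $\Delta(c)$. Thus $Q$ is a $(1/M)$-relaxation of $\mathrm{MP}_G$. ◇

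### 6.1 Characterization of the approximable families

The two sides of (1) match at the quasi-polynomial scale. In the next statement, $a$ and $b$ are positive integers, and $\ell$ always refers to the hypergraph $G$.

**Theorem 6.** *For an arbitrary family $\mathcal G$ of hypergraphs, the following are equivalent:*

*(i) for every $a$ there is $b$ such that $\omega_{\ell^a}(G)\le\ell^b$ for all $G\in\mathcal G$;*

*(ii) for every $a$ there is $b$ such that $\mathrm{hxc}_{\ell^{-a}}(G)\le2^{\ell^b}$ for all $G\in\mathcal G$.*

*They imply the following:*

*(iii) for every $a$ there are $b$ and an algorithm that, given $G\in\mathcal G$, solves Problem (BP) on any subproblem of $G$ within $\ell^{-a}$ times the range of the objective, in time $2^{\ell^b}$ times a polynomial in the length of the input.*

*Suppose that, for some $\beta>0$ and all large $\nu$, Boolean circuits for 3-SAT on $\nu$ variables need size at least $2^{\nu^\beta}$. Then all three conditions are equivalent.*

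*Proof.* Assume (i), and apply Theorem 3 with $\varepsilon=\ell^{-a}$. Since $\ell\ge2$, the depth $r$ is at most $\ell^{a+24}$. Using (2) for the subproblems, we obtain (ii) and (iii).

Assume (ii). Given $a$, let $b$ be the exponent that (ii) provides for $a+5$. Theorem 5, with $r=\ell^a$ and $\varepsilon=\ell^{-a-5}$, gives $\omega_r(G)\le\max\{h_0,\ell^{b/\gamma}\}$. This proves (i).

Finally, suppose that (iii) holds and (i) fails. Then, for some $a$, there is a sequence of members of $\mathcal G$ along which $h=\omega_{\ell^a}(G)$ tends to infinity and $\ell=h^{o(1)}$. Apply (iii), with a sufficiently large exponent, to the objectives $\varphi_H$ from the proof of Theorem 5. By (9), this approximates the maximum cut of any graph on $h$ nodes within any prescribed constant ratio less than one. Building $G$ and its model into the algorithm gives circuits of size $2^{h^{o(1)}}$ for this task. For a suitable ratio, 3-SAT reduces to the task in polynomial time [14]. We obtain circuits of size $2^{\nu^{o(1)}}$ for infinitely many $\nu$, contrary to the assumption. □

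For classes closed under minors, there is a dichotomy already at constant error. To *contract* an edge is to merge its nodes into one, discarding edges that become singletons and identifying edges that become equal. A class of hypergraphs is *minor-closed* if it is closed under node removal, edge deletion and edge contraction.

**Corollary 2.** *Every minor-closed class $\mathcal G$ satisfies exactly one of the following:*

*(i) $\mathcal G$ omits some complete graph, and $\mathrm{xc}_\varepsilon(\mathrm{MP}_G)\le2^{O(\ell^{15}/\varepsilon^3)}$ for all $G\in\mathcal G$ and $0<\varepsilon\le1$, with a constant that depends only on $\mathcal G$;*

*(ii) $\mathcal G$ contains all complete graphs, and for every $n\ge h_0$ it has a member $G$ with $n$ nodes and $\mathrm{xc}_{1/4}(\mathrm{MP}_G)\ge2^{n^\gamma}$.*

*Proof.* Suppose that $G\in\mathcal G$ has a model of $K_h$. Remove the nodes outside the model, delete all edges except those used in (M1) and (M2), and contract those used in (M1). This leaves $K_h$. Hence, if $K_h\notin\mathcal G$, all members of $\mathcal G$ are $K_h$-minor-free, and Theorem 3 gives (i). If $\mathcal G$ contains all complete graphs, apply Theorem 5 to $G=K_n$ with $r=0$. □

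## 7 Concluding remarks

We have shown that, at the quasi-polynomial scale, shallow complete graphs are the only obstruction to strong linear relaxations for the subproblems of a binary polynomial program, whatever its degree. The exponents in Theorem 3 are large, and we have not tried to optimize them. We do not know whether $K_h$-minor-free hypergraphs have $\varepsilon$-relaxations of polynomial size for fixed $h$ and $\varepsilon$. Because the two depths in (1) differ by a factor of order $\ell^4$, our results also leave open a characterization at constant error for families that are not minor-closed. Finally, Theorem 1 relies on the absence of complemented variables, so an extension to the signed hypergraphs of [12] would need a new stability argument.
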